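\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prob}[1]{\mathrm{Pr}\left\{#1\right\}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Steady Continuous Monitoring is Impossible (in One Line)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An AB test with no planned end must make a finite Type I error budget last forever. Asking for significance at a fixed fraction of the interim analyses stretches the budget. Bax and Shtoff proved that it never stretches far enough to pay for a constant significance threshold, though it comes close. This paper reduces the proof of their theorem to one line of inequalities: with a constant threshold, each doubling of the test's length costs at least a fixed amount of the budget. The proof needs no prior knowledge of any particular series. We also give short proofs of the underlying error bound and of the existence of nearly constant thresholds.
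\end{abstract}

\section{Introduction}
Experimenters like to look at an AB test while it runs and to stop once the outcome seems clear. \textit{Group sequential methods} \cite{pocock77,lan83} and \textit{always-valid inference} \cite{johari22} let them do so with a guarantee on false positives. A basic tool is $\alpha$ \textit{spending}, in which each look receives a share of an error budget. If the test has no planned end, then the shares must dwindle.

\textit{Repeated significance} \cite{bax_sarkar_shtoff}, which grew out of nearly uniform validation \cite{bax08}, offsets small shares by asking for several significant results before stopping. Bax and Shtoff \cite{bax_shtoff} let the number of required results grow with the test. Their main theorem (their Theorem 3) says that if this number is a fixed fraction of the looks so far, then no way of spending $\alpha$ gives the same threshold at every look.

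Their proof bounds each share from below, splits the bound into a difference of two fractions, and applies the $p$-series test twice, to show that one of the resulting series diverges and the other converges. An earlier version \cite{earlier} has the same proof, and we know of no other. The proof here adds up the shares of looks $n+1$ through $2n$ instead, which removes the splitting and both uses of the $p$-series test. Grouping terms this way is Oresme's classical method for the harmonic series (see \cite{kifowit06}). Our contribution is to apply it directly to the budget.

The theorem concerns thresholds that come from a bound on Type I error, which is derived through a linear program in \cite{bax_shtoff} and through a greedy algorithm in \cite{earlier}. We obtain it by taking one expectation. For a fixed number of repeats, that is a known use of Markov's inequality \cite{lehmann05,nguyen26}. For a growing number, the bound turns out to be a special case of an inequality of Kounias and Weng \cite{kounias69}, as stated in \cite[Equation 5.1]{fazekas14}. Our short derivation of it may well be folklore, and we claim no priority for it. None of these results is used in our proofs.

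Section \ref{prelim_sec} defines the tests. Section \ref{bound_sec} proves the error bound. Section \ref{power_sec} gives thresholds that are almost constant. Section \ref{imp_sec} proves the main theorem, using only the definitions from Section \ref{prelim_sec}. Section \ref{disc_sec} discusses its scope and a question for future work.

\section{Preliminaries} \label{prelim_sec}
We use the notation of \cite{bax_shtoff}. The looks, called \textit{decision points}, are numbered $t = 1, 2, \ldots$, and decision point $t$ yields a $p$-value $p_t$. All probabilities are taken under the null hypothesis, so $\prob{p_t \leq \delta} \leq \delta$ for every $\delta \geq 0$. The $p$-values may depend on one another in any way.

A test plan fixes, in advance, thresholds $\delta_t \geq 0$ and repetition requirements $0 < r_1 \leq r_2 \leq \cdots$. Decision point $k$ is \textit{significant} if $p_k \leq \delta_k$. Let $I_k$ be the indicator of that event. The test rejects the null hypothesis at the first $t$, if any, with
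\begin{equation}
I_1 + \cdots + I_t \geq r_t.
\end{equation}
The probability of rejection is the Type I error probability. A \textit{bounded} test has a last decision point $d$. For an \textit{unbounded} test, write $d = \infty$.

For a budget $0 < \alpha \leq 1$, a \textit{spending plan} consists of shares $\alpha_t \geq 0$ with $\sum_t \alpha_t \leq \alpha$. Its thresholds are
\begin{equation}
\delta_t = \alpha_t r_t.
\end{equation}
The plans of \cite[Corollary 1]{bax_shtoff} are those that use the whole budget: $\sum_t \alpha_t = \alpha$.

\section{Bounded and Unbounded Tests Together} \label{bound_sec}
Give a significant result at decision point $k$ the weight $1/r_k$. A test cannot reject until it has collected a total weight of at least one. That observation gives both Theorems 1 and 2 of \cite{bax_shtoff}:

\begin{thm} \label{bound_thm}
Whether $d$ is finite or infinite, the Type I error probability is at most $\sum_{k=1}^{d} \delta_k / r_k$.
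\end{thm}

\begin{proof}
Let $W = \sum_{k=1}^{d} I_k / r_k$. If the test rejects at $t$, then, since $r_k \leq r_t$ for $k \leq t$,
\begin{equation}
W \geq \frac{I_1 + \cdots + I_t}{r_t} \geq 1.
\end{equation}
The terms of $W$ are nonnegative, so
\begin{equation}
\prob{\text{reject}} \leq \mathrm{E}[W] = \sum_{k=1}^{d} \frac{\prob{p_k \leq \delta_k}}{r_k} \leq \sum_{k=1}^{d} \frac{\delta_k}{r_k}.
\end{equation}
\end{proof}

The step that compares $r_k$ with $r_t$ also appears in \cite{bax_shtoff}, inside a sum over the variables of the linear program. Applying it to each outcome makes the program unnecessary, along with the separate treatment of unbounded tests. In terms of budgets, the result is:

\begin{cor} \label{spend_cor}
Every spending plan has Type I error probability at most $\alpha$.
\end{cor}

\begin{proof}
The terms of the sum in Theorem \ref{bound_thm} are the shares $\alpha_k$.
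\end{proof}

\section{Power-Law $\alpha$-Spending for Unbounded Tests} \label{power_sec}
From here on, tests are unbounded and $r_t = \lceil ut \rceil$ for a constant $u > 0$. Corollary \ref{spend_cor} covers the geometric and $p$-series plans of \cite{bax_shtoff}. The $p$-series plans have thresholds of order $t^{-\epsilon}$, with $\epsilon > 0$ as small as desired. Here is a variant with the same rate of decay that also stays exactly flat for any chosen number of decision points.

\begin{thm} \label{near_thm}
For every $\epsilon > 0$ and integer $N \geq 1$, there is a spending plan with thresholds
\begin{equation}
\delta_t = c \min\left\{1, \left(\frac{N}{t}\right)^{\epsilon}\right\}, \quad \text{where} \quad c = \frac{\alpha u}{1 + \ln N + 1/\epsilon}.
\end{equation}
\end{thm}

\begin{proof}
Set $\alpha_t = \delta_t / r_t$, which is at most $\delta_t / (ut)$. Bounding the terms after the first by integrals,
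\begin{equation}
\sum_{t=1}^{\infty} \alpha_t \leq \frac{c}{u} \left(1 + \int_1^N \frac{dx}{x} + \int_N^{\infty} \frac{N^{\epsilon}\, dx}{x^{1+\epsilon}}\right) = \alpha.
\end{equation}
\end{proof}

\section{Every Doubling Has a Price} \label{imp_sec}
Can the flat stretch last forever? The main theorem of \cite{bax_shtoff} says that it cannot. It is the last sentence of the following statement.

\begin{thm} \label{main_thm}
Let $r_t = \lceil ut \rceil$ for any constant $u > 0$. For a spending plan for an unbounded test, there is no $c > 0$ with $\delta_t \geq c$ for all sufficiently large $t$. In particular, if $\sum_t \alpha_t = \alpha$, then the thresholds $\delta_t$ are not all equal.
\end{thm}

\begin{proof}
Suppose there is such a $c$. For $t \leq 2n$, the integer $n \lceil 2u \rceil$ is at least $ut$, so it is at least $r_t$. Since $\alpha_t = \delta_t / r_t$, every sufficiently large $n$ has
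\begin{equation}
\alpha_{n+1} + \cdots + \alpha_{2n} \;\geq\; n \cdot \frac{c}{n \lceil 2u \rceil} \;=\; \frac{c}{\lceil 2u \rceil}. \label{price}
\end{equation}
Doubling $n$ repeatedly gives infinitely many disjoint blocks that each cost this much, which exceeds the budget.

Equal thresholds would therefore all be zero, making $\sum_t \alpha_t = 0 \neq \alpha$.
\end{proof}

For $u = 1$, a constant threshold $c$ means $\alpha_t = c/t$, so the theorem contains the divergence of the harmonic series. A proof that quotes that divergence is thus quoting a case of the theorem. The proof above quotes nothing, and for general $u$ it adds only the bound $r_t \leq n \lceil 2u \rceil$ to the classical proof of that one case.

The same line also limits how high a threshold can be held for a finite time:

\begin{cor} \label{finite_cor}
If a spending plan has $\delta_t \geq c$ for all $t \leq 2^m$, for an integer $m \geq 1$, then $c \leq \alpha \lceil 2u \rceil / m$.
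\end{cor}

\begin{proof}
Inequality \ref{price} holds for $n = 1, 2, 4, \ldots, 2^{m-1}$. Adding these gives $\alpha \geq m c / \lceil 2u \rceil$.
\end{proof}

Theorem \ref{near_thm}, with $N = 2^m$ and $\epsilon = 1$, achieves $c = \alpha u / (2 + m \ln 2)$. So, for fixed $\alpha$ and $u$, the highest threshold that a spending plan can hold for the first $N$ decision points has order $1 / \ln N$.

\section{Discussion} \label{disc_sec}
Both the error bound and the impossibility theorem come from replacing several denominators $r_k$ by one that is at least as large as all of them. Applied to significant results, this shows that a rejection needs total weight at least one. Applied to thresholds, it shows that each doubling has a minimum price.

Theorem \ref{main_thm}, like the original, is about spending plans. Whether a constant threshold $c > 0$ is actually unsafe depends on $u$. For $u \geq 1$, rejection requires $p_1 \leq c$, so the error probability is at most $c$, even though the bound in Theorem \ref{bound_thm} is infinite. For $u < 1$, the error probability can be one. To see this, take an integer $L \geq 1/(1-u)$ and independent variables $U_0, U_1, \ldots$, uniform on $[0,1]$, and let $p_t = U_j$ for $L^{j-1} < t \leq L^j$. Almost surely, $U_j \leq c$ for some $j \geq 1$. That block supplies $L^j - L^{j-1} \geq \lceil u L^j \rceil$ significant results, so the test rejects by decision point $L^j$.

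The case $u = 1$ shows that Theorem \ref{bound_thm} can be far from tight. It would be useful to know how much it gives away for the small values of $u$ and slowly decaying thresholds of practical interest, since any slack could be used to stop tests sooner.

\end{document}
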